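# Subset Selection with Banded Covariances: The Exact Exponent of the Condition Number

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider the problem of choosing $k$ of $n$ random variables from which to predict another variable linearly. For covariance matrices of bandwidth $\beta$ and condition number $\kappa$, Das and Kempe gave an approximation scheme for the $R^2$ objective whose running time grows as $\kappa^{2\beta^2}$. We reduce this to $\kappa^{(\beta-2)/2}$, up to logarithmic factors. In particular, bandwidth 2 admits an FPTAS with no assumption on $\kappa$. We also approximate the mean squared error within a factor $1+\epsilon$, with dependence $\kappa^{(\beta-1)/2}$. Under the Strong Exponential Time Hypothesis (SETH), both exponents are optimal for every $\beta\ge2$.

For covariance graphs of treewidth $w$, we obtain the exponents $w/2$ and $(w+1)/2$, which under SETH are within $1/2$ of optimal. For forests, we give an FPTAS for $R^2$ with no assumption on $\kappa$.

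## 1. INTRODUCTION

A quantity $Z$ must often be estimated from a few measurements, chosen in advance from a long list $X_1,\dots,X_n$. When the estimate is linear, the quality of a choice is determined by the covariance matrix $C$ of the $X_i$ and the vector $b$ of their covariances with $Z$. With all variances normalized to 1, the *subset selection problem* is the following.

> Given $C$, $b$ and $k$, choose a set $S$ of at most $k$ variables that maximizes $R^2_{Z,S}=b_S^TC_S^{-1}b_S$, or that minimizes $\mathrm{Err}(Z,S)=1-R^2_{Z,S}$.

The problem is NP-hard [15]. In a time series or a line of sensors, however, each measurement may be correlated only with its near neighbors, so that $C$ has small bandwidth $\beta$. For this case, Das and Kempe [9, Theorem 4.1] approximate $R^2_{Z,S}$ within $1-\epsilon$ in time
$$O\big(n\,(k/\epsilon)^{\beta^2}\beta^{2\beta^2}\kappa^{2\beta^2}(1+2\log(1/\rho_{\min}))^{\beta}\big),$$
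where $\kappa$ is the condition number of $C$ and $\rho_{\min}$ is the smallest non-zero correlation with $Z$. Nearly collinear measurements make $\kappa$ large. We determine how much of the dependence on $\kappa$ is necessary.

### 1.1 Our Results

1. For bandwidth $\beta\ge2$, we approximate $R^2_{Z,S}$ within $1-\epsilon$ using
$$n\,(\beta k/\epsilon)^{O(\beta)}\,\kappa^{(\beta-2)/2}\log^3(2\kappa)$$
operations. With the exponent $(\beta-1)/2$, we approximate $\mathrm{Err}(Z,S)$ within $1+\epsilon$ (Section 4). Up to logarithms, the factor $\kappa^8$ in [9] for $\beta=2$ disappears, and the factor $\kappa^{18}$ for $\beta=3$ becomes $\sqrt\kappa$.

2. We give schemes for both objectives at bounded treewidth, a case raised in [9]. For $R^2_{Z,S}$ on forests, the dependence on $\kappa$ is polylogarithmic (Section 5).

3. We prove lower bounds under SETH, which hold even for polynomial approximation factors. With $\kappa$ unrestricted, approximating $R^2_{Z,S}$ within an exponential factor is NP-hard at bandwidth 3 (Section 6).

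The table lists the exponents of $\kappa$.

| Structure | Objective | Algorithm | Lower bound |
|---|---|---|---|
| bandwidth $\beta\ge2$ | $R^2$ | $(\beta-2)/2$ | $(\beta-2)/2$ |
| bandwidth $\beta\ge2$ | Err | $(\beta-1)/2$ | $(\beta-1)/2$ |
| treewidth $w\ge3$ | $R^2$ | $w/2$ | $(w-1)/2$ |
| treewidth $w\ge2$ | Err | $(w+1)/2$ | $w/2$ |

The first exponent has a simple explanation. A regression coefficient has about $\sqrt\kappa$ distinguishable values, and a direct dynamic program enumerates $\beta+1$ coefficients at a time. We save three of these dimensions. We store states only at unselected variables, whose coefficients are zero. We find transitions by a near-neighbor search instead of enumeration. Finally, $R^2$ tolerates a slight rescaling of the whole coefficient vector, so only the direction of a state needs high precision.

### 1.2 Related Work

Das and Kempe [9] round the entries of conditional covariance matrices. We keep their idea of stepping from one unselected variable to the next. They also solve the problem exactly when the $X_i$ together with $Z$ form a tree. Our forest result lets $Z$ be correlated with every $X_i$.

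Later work mostly treats quadratic optimization with indicator variables, often with a penalty in place of the bound $k$. Gómez, Han and Lozano [12] give an additive scheme for banded matrices, whose running time is a polynomial of degree growing with $\kappa$.

The closest work is by Bienstock and Chen [6]. Their additive scheme allows cardinality constraints and bounded treewidth. For banded matrices it takes time $O(n(2/\eta)^{2\beta})$, where $\eta$ is the resolution relative to the range of the variables. The instances of Section 6 require a resolution of about $\kappa^{-1/2}$, at which this bound grows as $\kappa^{\beta}$. Discretizing continuous variables along a tree decomposition is the method of [6] and of Bienstock and Muñoz [7]. Our result for Err at bounded treewidth is essentially that method with a suitable choice of scale. The other three exponents need further ideas.

Bhathena, Fattahi, Gómez and Küçükyavuz solve the penalized problem exactly on trees [4], and at bounded treewidth under growth and margin assumptions [5]. Like them, we view a partial solution as a quadratic function of the coefficients on a separator. Mahalanabis and Štefankovič [14] give a scheme, polynomial in $\kappa$, for predicting all unobserved variables of a Gaussian field of bounded treewidth. Our near-neighbor search adapts the classical grid method [3].

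Bienstock and Chen [6] prove weak NP-hardness at bounded width by a reduction from Subset Sum, and we borrow their way of encoding a bit. Fattahi and Gómez [11] report that the exact penalized problem is NP-hard at bandwidth 2. For unstructured matrices, the spectrum governs the guarantees of greedy algorithms [10] and the number of extra variables needed [13]. We know of no earlier result that determines the exponent of $\kappa$ in the running time.

## 2. PRELIMINARIES

The matrix $C=(c_{ij})$ is positive definite with unit diagonal. The input is rational and has length $L$. We assume $1\le k\le n$ and $0<\epsilon\le1$. We write $S^*$ for an optimal set of size $k$, and $\mathrm{OPT}=R^2_{Z,S^*}$.

**Definition 2.1 (Covariance Graph).** *The graph $\tilde G(C)$ has nodes $1,\dots,n$, and joins $i\ne j$ if $c_{ij}\neq0$. It has bandwidth at most $\beta$ if the nodes can be numbered so that $|i-j|\le\beta$ for every edge.*

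The unit diagonal implies $\kappa^{-1}I\preceq C\preceq\kappa I$, and the algorithms use nothing else about $\kappa$. They replace $\kappa$ by the least power of 4 with this property, which is found by $O(\log 2\kappa)$ Gaussian eliminations.

Vectors indexed by a subset of the nodes are padded with zeros as needed. Let $\|x\|_C^2=x^TCx$. The triangle inequality gives $\|x\|_C\le\|x\|_1$. Let
$$f(x)=2b^Tx-x^TCx .$$
If $x$ is supported on $S$, and $a_S=C_S^{-1}b_S$, then
$$f(x)=R^2_{Z,S}-\|x-a_S\|_C^2,\qquad \|a_S\|_C^2=R^2_{Z,S}.\tag{1}$$

**Definition 2.2 (Defect).** *A vector $x$ is feasible if it has at most $k$ non-zero entries. Its defect is then $\Delta(x)=\sqrt{\mathrm{OPT}-f(x)}$.*

**Definition 2.3 (Score).** *For a vector $u$ supported outside a set $T$, the score of $T$ at $u$ is*
$$h_T(u)=\max_{\mathrm{supp}\,p\subseteq T}f(p+u)-f(u).$$
*The maximum is attained at $p_T(u)=C_T^{-1}(b-Cu)_T$.*

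Both $h_T(u)$ and $p_T(u)$ depend only on the entries of $u$ at neighbors of $T$. Scores add over disjoint sets with no edges between them.

An *operation* is an arithmetic operation, a comparison, $\lfloor\cdot\rfloor$ or $\lfloor\log_2\cdot\rfloor$ on rationals. Our tables store sets, and all numbers are recomputed from these sets and the input. Bit lengths therefore stay polynomial.

## 3. COEFFICIENT PERTURBATION BOUNDS

In this section, we show that near-optimal coefficient vectors can be moved onto a small set of test points. We treat the two objectives together, using the following parameters.

- In the *$R^2$ case*, $x^\circ=0$, $\sigma^2=\mathrm{OPT}$ and $\chi=1$.
- In the *Err case*, $x^\circ=C^{-1}b$, $\sigma^2=f(x^\circ)-\mathrm{OPT}$ and $\chi=0$.

In the Err case, $f(x^\circ)\le1$ gives $\sigma^2\le\mathrm{Err}(Z,S^*)$. So in both cases it suffices to find a set $S$ of size at most $k$ with
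$$R^2_{Z,S}\ge\mathrm{OPT}-\epsilon\sigma^2.\tag{2}$$

Let $\tau=\max_ib_i^2$ in the $R^2$ case. In the Err case, where $\sigma^2$ is the minimum of $\|x-x^\circ\|_C^2$ over feasible $x$, let $\tau$ be the sum of the $n-k$ smallest values $(x_i^\circ)^2$. In both cases $\tau/\kappa\le\sigma^2\le k\kappa\tau$. If $\tau=0$, the support of $x^\circ$ is optimal.

Otherwise, let $M\ge2$ be an integer, to be chosen by each algorithm. Rescaling $b$ rescales $\sigma$ and does not affect (2). We run the algorithm with $b$ multiplied by each of $O(\log 2k\kappa)$ powers of two, and return the best set found. We may therefore assume in the analysis that
$$M/2\le\sigma\le M .$$

**Lemma 3.1.** *(a) If $x$ and $x'$ are supported on a common set of size at most $k$, then $\Delta(x')\le\Delta(x)+\|x-x'\|_C$.*

*(b) If $x$ is feasible and $\Delta(x)\le\sigma$, then $\|x-x^\circ\|_C\le2M$ and $\|x-x^\circ\|_\infty\le2M\sqrt\kappa$.*

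**Proof.** By (1), $\Delta(x)^2=(\mathrm{OPT}-R^2_{Z,S})+\|x-a_S\|_C^2$ for $x$ supported on $S$. The first term is non-negative when $|S|\le k$, so (a) follows from the triangle inequality.

For (b), let $S=\mathrm{supp}\,x$. In the $R^2$ case, $\|x\|_C\le\|a_S\|_C+\Delta(x)\le2\sigma$. In the Err case, $\|x-x^\circ\|_C^2=\sigma^2+\Delta(x)^2\le2\sigma^2$. The second bound follows from $C\succeq\kappa^{-1}I$. ∎

Let $\Lambda$ be the set of numbers $a2^e$ with integers $0\le a\le2M$ and $e\ge0$. Its members in $[M2^e,M2^{e+1}]$ are exactly the multiples of $2^e$.

**Definition 3.2 (Keys).** *In the Err case, every integer vector is a key, and the only admissible factor is 1. In the $R^2$ case, a key is an integer vector $\nu$ with $\|\nu\|_\infty\in\Lambda$, and the admissible factors are the numbers in $[1-1/M,1]$.*

*In the $R^2$ case, if $\|y\|_\infty>M$, let $\gamma(y)$ be the largest $\gamma\le1$ with $\gamma\|y\|_\infty\in\Lambda$. In all other situations, let $\gamma(y)=1$. The key $\langle y\rangle$ of $y$ is obtained by rounding each entry of $\gamma(y)y$ toward zero.*

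By the spacing of $\Lambda$, the factor $\gamma(y)$ is admissible, and $\langle y\rangle$ is indeed a key.

Let $D=2M\sqrt\kappa+1$. The *test points* of a set $W$ are the keys $u\in\mathbb Z^W$ with $\|u-x^\circ_W\|_\infty\le D$. We denote their set by $\mathcal N(W)$, with $\mathcal N(\emptyset)=\{0\}$. To *snap* $x$ at $W$ means to multiply all of $x$ by $\gamma(x_W)$, and then to round the entries in $W$ toward zero. Snapping never enlarges the support.

**Lemma 3.3.** *Let $x$ be feasible with $\Delta(x)\le\sigma$.*

*(a) If $\gamma$ is admissible, then $\|\gamma x-x\|_C\le2$ and $\|x/\gamma-x\|_C\le4$.*

*(b) If $x'$ is obtained by snapping $x$ at $W$, then $x'_W=\langle x_W\rangle\in\mathcal N(W)$ and $\|x'-x\|_C\le|W|+2$.*

**Proof.** Part (a) is trivial in the Err case. In the $R^2$ case, use $\|x\|_C\le2M$ and $1/\gamma\le1+2/M$. For (b), rounding changes $|W|$ entries by less than 1 each. Membership in $\mathcal N(W)$ follows from Lemma 3.1(b). ∎

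The next lemma shows that there are few test points, and that the keys near a given point can be listed at a cost independent of $\kappa$.

**Lemma 3.4.** *Let $m\ge1$ and $|W|\le m$.*

*(a) $|\mathcal N(W)|\le M^{O(m)}\kappa^{(m-\chi)/2}\log 2\kappa$.*

*(b) Given $y\in\mathbb R^W$, in $M^{O(m)}$ operations one can compute a list $K(y)$ containing every key $\nu$ such that $\|\gamma\nu-y\|_\infty\le3M$ for some admissible $\gamma$.*

**Proof.** In the Err case, both parts count integer points in a cube. Consider the $R^2$ case, with $W\neq\emptyset$.

(a) At most $(2M+1)(1+\log_2D)$ members of $\Lambda$ are at most $D$. Each is the norm of at most $2m(2D+1)^{m-1}$ integer vectors.

(b) Let $r=\|y\|_\infty$ and $\rho=\|\nu\|_\infty$, so that $|\gamma\rho-r|\le3M$. If $r\le6M$, then $\rho\le18M$, and we list the integer points of that cube. Otherwise,
$$r/2<r-3M\le\rho\le(r+3M)(1+2/M).$$
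This confines $\rho$ to an interval of length at most $6M+3r/M$, in which members of $\Lambda$ are at least $\max(1,r/(4M))$ apart. So $\rho$ has at most $6M+13$ possible values. For each of them,
$$\|\nu-(\rho/r)y\|_\infty\le\|\nu-y/\gamma\|_\infty+|r/\gamma-\rho|\le6M/\gamma\le12M,$$
which leaves at most $(24M+1)^m$ vectors. ∎

## 4. LOW BANDWIDTH GRAPHS

In this section, we prove the main theorem. As in [9], we assume that the variables are already numbered so that $c_{ij}=0$ for $|i-j|>\beta$. For fixed $\beta$, such a numbering can be found in polynomial time [16].

**Theorem 4.1.** *Suppose that $\tilde G(C)$ has bandwidth at most $\beta$, where $\beta\ge2$.*

*(a) A set $S$ with $|S|\le k$ and $R^2_{Z,S}\ge(1-\epsilon)R^2_{Z,S^*}$ can be found in $n(\beta k/\epsilon)^{O(\beta)}\kappa^{(\beta-2)/2}\log^3(2\kappa)$ operations.*

*(b) A set $S$ with $|S|\le k$ and $\mathrm{Err}(Z,S)\le(1+\epsilon)\mathrm{Err}(Z,S^*)$ can be found in $n(\beta k/\epsilon)^{O(\beta)}\kappa^{(\beta-1)/2}\log^3(2\kappa)$ operations.*

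Let $m=\beta-1$. For $0\le z\le n+1$, let $W_z=\{z+1,\dots,z+m\}\cap\{1,\dots,n\}$. Every edge from a node before $z$ to a node after $z$ ends in $W_z$.

We begin with a lemma on how the two sides of a run of selected variables interact. Fix $z<z'$, let $J=\{z+1,\dots,z'-1\}$ with $|J|\le k$, and let $W=W_{z'}$. For $p$ supported before $z$ and $s$ supported after $z'$, define
$$F(p,s)=\max_{t\in\mathbb R^J}f(p+t+s).$$

**Lemma 4.2.** *There are a linear map $\varphi$ and an affine map $\psi$ into $\mathbb R^W$, functions $A$ and $A'$, and a norm $\|y\|_\omega^2=\sum_j\omega_jy_j^2$ with $1\le\omega_j\le4$, such that*
$$F(p,s)=A(p)+A'(s)-\|\varphi(p)-\psi(s_W)\|_\omega^2,\tag{3}$$
$$\|\varphi(p)-\psi(s_W)\|_\omega\le\|p+t+s-x^\circ\|_C\quad\text{for all }t\in\mathbb R^J.\tag{4}$$
*After $O(n\beta^2)$ operations shared by all pairs $z,z'$, each of $\varphi,\psi,A$ can be evaluated in $(k+\beta)^{O(1)}$ operations, provided $p$ has at most $k$ non-zero entries.*

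**Proof.** Let $E(p,s)=\min_t\|p+t+s-x^\circ\|_C^2$. This is a non-negative quadratic polynomial. Its quadratic part is a Schur complement of $C_J$, and is positive definite. The polynomial $-F$ has the same quadratic part, so $F+E$ is affine.

A node $j>z'$ outside $W$ has no neighbor before $z'$. Hence $E$ has no term $p_is_j$ for such $j$. Complete the squares in $s_n,s_{n-1},\dots,s_{z'+1}$, in this order. The squares for $j\notin W$ do not involve $p$, so subtracting them creates no new terms $p_is_j$. The square for $j\in W$ involves only $p$ and $s_W$. We obtain
$$E(p,s)=E_0(p)+E_1(s)+\sum_{j\in W}\omega_j\big(\varphi_j(p)-\psi_j(s_W)\big)^2 .$$
Here $\omega_j>0$, the constant terms are placed in $\psi_j$, $E_1$ is a sum of squares, and $E_0(p)=\min_sE(p,s)\ge0$. Moving a power of two inside each square makes $\omega_j\in[1,4]$. This proves (3) and (4).

For the running time, note that the minimization over $t$ commutes with that over the $s_j$ with $j\notin W$. The latter is read off from a single banded elimination of $x_n,x_{n-1},\dots$ from $\|x-x^\circ\|_C^2$. The remaining work involves only indices between $z-\beta$ and $z'+\beta$. Finally, by shifting a constant between $A$ and $A'$, we may take $A(p)=f(p)+h_J(p)+\|\varphi(p)-\psi(0)\|_\omega^2$. ∎

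**Proof of Theorem 4.1.** Let $M=\lceil200m^2k/\epsilon\rceil$.

*The algorithm.* For $0\le z\le n+1$, $0\le j\le k$ and $u\in\mathcal N(W_z)\cup\{0\}$, we compute a set $T(z,j,u)$ of at most $j$ nodes before $z$. These sets determine the lists of vectors
$$P(z,j)=\{\,p_{T(z,j,u)}(u)\;:\;u\in\mathcal N(W_z)\cup\{0\}\,\}.$$
For $z=0$, all the sets are empty. To fill in the entries for $(z',j')$, consider each $z<z'$ for which $J=\{z+1,\dots,z'-1\}$ has size at most $j'$. Let $j=j'-|J|$, take $\varphi,\psi,A$ from Lemma 4.2, and do the following.

1. For every $p\in P(z,j)$, propose the set $\mathrm{supp}(p)\cup J$ for $u=0$.
2. For every $p\in P(z,j)$, file the vector $\gamma(\varphi(p))\,p$ under the key $\langle\varphi(p)\rangle$. Under each key, retain only one vector, with the largest value of $A$.
3. For every $u\in\mathcal N(W_{z'})$, and every vector $\tilde p$ retained under a key in $K(\psi(u))$, propose the set $\mathrm{supp}(\tilde p)\cup J$ for $u$.

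Among the empty set and all proposals for $u$, let $T(z',j',u)$ be one with the largest score at $u$. The output is $T(n+1,k,0)$.

*Running time.* There are $O(nk^2)$ triples $(z,z',j')$. For each, we process every member of $P(z,j)$ and of $\mathcal N(W_{z'})$ with $M^{O(m)}$ operations and dictionary accesses. An access to a sorted dictionary costs $M^{O(1)}\log2\kappa$ operations. Multiplying by the bound of Lemma 3.4(a) and by the number of scalings of $b$ gives
$$n\,M^{O(m)}\kappa^{(\beta-1-\chi)/2}\log^3(2\kappa),$$
as claimed.

*Correctness.* Call $z\in\{0,\dots,n+1\}$ a *gap* if $z\notin S^*$. Call a gap *active* if $W_z$ meets $S^*$. There are at most $mk$ active gaps. We prove the following by induction over the gaps $z$.

> Let $j$ be the number of members of $S^*$ before $z$, and $\mu$ the number of active gaps up to and including $z$. There is a vector $x=p+s$, with $p\in P(z,j)$ and $s$ supported on members of $S^*$ after $z$, such that $\Delta(x)^2\le47mM\mu$.

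Every vector constructed below is feasible. Its squared defect will be bounded, before it is used, by $47m^2kM\le\epsilon M^2/4\le\epsilon\sigma^2$. So Lemmas 3.1 and 3.3 apply throughout. In particular, moving such a vector within its support by $\theta\le M$ in the $C$-norm increases $\Delta^2$ by at most $2M\theta+\theta^2\le3M\theta$.

For $z=0$, take $p=0$ and $s=a_{S^*}$. Now let $z<z'$ be consecutive gaps, so that $J\subseteq S^*$. Let $j'=j+|J|$ and $W=W_{z'}$. Write the vector for $z$ as $x=p+t+s$, with $t\in\mathbb R^J$ and $s$ supported after $z'$.

If $z'$ is not active, then $s_W=0$. Step 1 proposes $\mathrm{supp}(p)\cup J$ for $u=0$. Hence replacing $p+t$ by $p_{T(z',j',0)}(0)$ does not decrease $f$, and the claim holds at $z'$.

If $z'$ is active, we change $x$ in four stages.

(i) Let $x^1=\gamma(\varphi(p))\,x=p^1+t^1+s^1$. By Lemma 3.3(a), $\Delta^2$ increases by at most $6M$. Step 2 files $p^1$ under the key $\nu=\langle\varphi(p)\rangle$.

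(ii) Let $\tilde p$ be the vector retained under $\nu$, so that $A(\tilde p)\ge A(p^1)$. Since $\varphi$ is linear, both $\varphi(\tilde p)$ and $\varphi(p^1)$ are within 1 of $\nu$ in every coordinate. Thus $\|\varphi(\tilde p)-\varphi(p^1)\|_\omega\le4m$. By (4) and Lemma 3.1(b), $\|\varphi(p^1)-\psi(s^1_W)\|_\omega\le2M$.

Let $x^2=\tilde p+\tilde t+s^1$, where $\tilde t$ attains $F(\tilde p,s^1)$. This vector is feasible, because $\tilde p$ has at most $j$ non-zero entries. By (3),
$$f(x^2)\ge F(p^1,s^1)-\big((2M+4m)^2-(2M)^2\big)\ge f(x^1)-32mM .$$

(iii) Snap $x^2$ at $W$. The result is $x^3=\gamma\tilde p+\gamma\tilde t+s^3$, where $\gamma$ is admissible and $u=s^3_W$ is a test point. By Lemma 3.3(b), $\Delta^2$ increases by at most $3M(m+2)\le9mM$.

(iv) Applying (4) and Lemma 3.1(b) to $x^3$ gives $\|\gamma\varphi(\tilde p)-\psi(u)\|_\infty\le2M$. Therefore $\|\gamma\nu-\psi(u)\|_\infty\le3M$, and $\nu\in K(\psi(u))$. So Step 3 proposes $\mathrm{supp}(\tilde p)\cup J$ for $u$. It follows that $x^4=p_{T(z',j',u)}(u)+s^3$ satisfies $f(x^4)\ge f(x^3)$.

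The vector $x^4$ has the required form, and $\Delta^2$ has increased by at most $47mM$. This completes the induction. At $z=n+1$, the vector $x$ is supported on the output set and has $\Delta(x)^2\le\epsilon\sigma^2$, which gives (2). ∎

Since $\log\kappa$ is polynomially bounded in $L$, part (a) has the following consequence.

**Corollary 4.3.** *Maximizing $R^2_{Z,S}$ admits an FPTAS on all positive definite covariance matrices of bandwidth 2.*

## 5. BOUNDED TREEWIDTH GRAPHS

In this section, we apply the test points of Section 3 to tree decompositions.

**Theorem 5.1.** *Fix $w\ge1$, and suppose that $\tilde G(C)$ has treewidth at most $w$. Then $R^2_{Z,S}$ can be approximated within $1-\epsilon$ in time $\kappa^{w/2}\mathrm{poly}(L,1/\epsilon)$, and $\mathrm{Err}(Z,S)$ within $1+\epsilon$ in time $\kappa^{(w+1)/2}\mathrm{poly}(L,1/\epsilon)$.*

**Proof.** A tree decomposition of width $w$ can be found in linear time [8]. In the standard way, it gives an *elimination tree*. This is a rooted tree on $\{1,\dots,n\}$ with two properties. Every edge of $\tilde G(C)$ joins a node to one of its ancestors. If $V_i$ is the subtree rooted at $i$, then the set $W_i$ of nodes outside $V_i$ with a neighbor in $V_i$ has size at most $w$. Consequently, $W_c\subseteq W_i\cup\{i\}$ for each child $c$ of $i$, and no edges join the subtrees of different children.

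Let $\theta=3w+7$ and $M=\lceil2\theta n/\epsilon\rceil$. From the leaves upward, we compute a set $T(i,j,u)\subseteq V_i$ of size at most $j$, for each $j\le k$ and $u\in\mathcal N(W_i)$.

For each integer $a$ with $|a-x_i^\circ|\le D$, extend $u$ to a vector $y$ by setting $y_i=a$. Choose budgets $j_c\ge0$ for the children so as to maximize the sum of the scores at $y$ of the sets $T(c,j_c,\langle y_{W_c}\rangle)$. The budgets must total at most $j$ if $a=0$, and at most $j-1$ otherwise (we skip $a\neq0$ when $j=0$). This is a knapsack computation of polynomial size. Propose the union $T^a$ of the chosen sets, together with $i$ if $a\ne0$. Let $T(i,j,u)$ have the largest score at $u$ among the proposals and the empty set.

There are $O(M\sqrt\kappa)$ values of $a$, so Lemma 3.4(a) gives the running time. For correctness, we prove the following by induction from the leaves.

> Suppose $x$ has at most $j$ non-zero entries in $V_i$ and at most $k-j$ outside, and $\Delta(x)+\theta|V_i|\le\sigma$. Then there is a vector $\tilde x$ that agrees with $x$ outside $V_i$, is supported inside $V_i$ on $T(i,j,\langle x_{W_i}\rangle)$, and satisfies $\Delta(\tilde x)\le\Delta(x)+\theta|V_i|$.

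Snap $x$ at $W_i$ to obtain $x^1=\gamma x+e$. Here $e$ is supported on $W_i\cap\mathrm{supp}\,x$, and $\|e\|_C\le w$. Let $u=x^1_{W_i}$. Round $x^1_i$ toward zero to an integer $a$, obtaining $x^2$. These two steps increase $\Delta$ by at most $w+3$. By Lemma 3.1(b), the algorithm considers $a$.

Let $j_c$ be the number of non-zero entries of $x^2$ in $V_c$. Apply the induction hypothesis to each child in turn, with budget $j_c$. This increases $\Delta$ by at most $\theta(|V_i|-1)$, and leaves the entries in $W_i\cup\{i\}$ unchanged. The budgets $j_c$ are allowed in the knapsack computation, and scores add over the children. Hence there is a vector $x^3$ of no larger defect that agrees with $x^2$ outside $V_i$ and is supported inside $V_i$ on $T^a$.

Replace the part of $x^3$ in $V_i$ by $p_{T(i,j,u)}(u)$. The resulting vector $x^4$ has no larger defect, and agrees with $x^1$ outside $V_i$. Finally, let $\tilde x=(x^4-e)/\gamma$, which agrees with $x$ outside $V_i$. Both $\tilde x$ and $x^4$ are supported on $T(i,j,u)\cup(\mathrm{supp}\,x\setminus V_i)$, a set of size at most $k$. By Lemma 3.3(a), $\|\tilde x-x^4\|_C\le4+2w$. The total increase in $\Delta$ is at most $\theta|V_i|$, so all defects along the way are at most $\sigma$, and the claim follows.

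Apply the claim at the root, with $x=a_{S^*}$ and $j=k$. It gives a vector supported on $T(\mathrm{root},k,0)$ with defect at most $\theta n\le\epsilon\sigma$. This set satisfies (2). ∎

**Corollary 5.2.** *Maximizing $R^2_{Z,S}$ admits an FPTAS on all positive definite $C$ for which $\tilde G(C)$ is a forest.*

**Proof.** Extend the forest to a tree and root it. This is an elimination tree in which $W_c\subseteq\{i\}$ for each child $c$ of $i$. Run the algorithm above with $w=1$ and $\theta=16$, but let $a$ range only over $\mathcal N(\{i\})$. By Lemma 3.4(a), the running time is polynomial in $L$ and $1/\epsilon$.

The analysis changes in two places. We obtain $x^2$ by snapping $x^1$ at $\{i\}$, with some factor $\gamma'$, which costs 3 instead of 1. We then divide $x^3$ by $\gamma'$, at a cost of 4, so that it again agrees with $x^1$ outside $V_i$. The increase of $\theta$ from 10 to 16 covers both. ∎

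## 6. LOWER BOUNDS

In this section, we show that the exponents of Theorem 4.1 cannot be improved under SETH, and that those of Theorem 5.1 can be improved by at most $1/2$.

**Theorem 6.1.** *Fix integers $c,d\ge1$ and a real $\delta>0$. Consider any of the following problems:*

- *(A) minimizing Err at bandwidth $d+1$;*
- *(B) maximizing $R^2$ at bandwidth $d+2$;*
- *(C) minimizing Err at treewidth $d$, where $d\ge2$;*
- *(D) maximizing $R^2$ at treewidth $d+1$, where $d\ge2$.*

*Under SETH, the problem cannot be approximated within a factor $n^c$ in time $\kappa^{d/2-\delta}\mathrm{poly}(L)$. Moreover, it is NP-hard to approximate within a factor $2^{n^c}$.*

We reduce from Subset Sum, using the following result.

**Theorem 6.2 (Theorem 1 from [1]).** *Under SETH, for every $\delta>0$ there is a $\delta'>0$ such that Subset Sum with $N$ numbers and target $T$ cannot be solved in time $O(T^{1-\delta}2^{\delta'N})$.*

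We first convert linear systems into regression instances. Let $Hx=g$ be a rational system with $n$ variables and at most $2n$ equations, whose coefficients have absolute value at most 2. For the Err objective, a *candidate* is any vector with at most $k$ non-zero entries. For the $R^2$ objective, we require $g=0$, and candidates must also satisfy $x_1=1$.

**Lemma 6.3.** *Let $\rho\ge1$ be an integer, $G=4\rho n$, and $0<\eta<1$ a rational. In polynomial time, one can construct a subset selection instance with $\kappa\le10n^2G^2/\eta^2$, in which two variables are correlated only if they share an equation. Any solution within a factor $\rho$ of optimal lets one distinguish the following cases in polynomial time.*

- *Yes: some candidate with $\|x\|_\infty\le2$ solves the system.*
- *No: no candidate has both $\|x\|_\infty\le G$ and $\|Hx-g\|_\infty\le\eta$.*

**Proof.** Let $\lambda=\eta^2/G^2$ and $\hat C=H^TH+\mathrm{diag}(\lambda_1,\dots,\lambda_n)$. We choose $\lambda_i\in[\lambda,2\lambda]$, by binary search, so that each diagonal entry of $\hat C$ is the square of a rational. Normalizing the variances then gives a rational matrix $C$. The diagonal entries of $\hat C$ are at most $10n$, so the eigenvalues of $C$ lie in $[\lambda/(10n),n]$. This gives the bound on $\kappa$. Normalization does not affect approximation factors, so we continue with $\hat C$.

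Let $\Phi(x)=\|Hx-g\|_2^2+\sum_i\lambda_ix_i^2$. Let $\Phi(S)$ be its minimum over candidates supported on $S$, or $\infty$ if there are none. In the Yes case, some $S$ has $\Phi(S)\le8n\lambda$. In the No case, every $S$ has $\Phi(S)>\eta^2=16\rho^2n^2\lambda$.

For Err, give $Z$ the covariance vector $H^Tg$ and the variance $\|g\|_2^2+\lambda_0$, where $\lambda_0\in[\lambda,2\lambda]$ makes the variance a rational square. The joint covariance matrix is a Gram matrix plus a positive diagonal, so it is valid. The error of $S$ is $\Phi(S)+\lambda_0$.

For $R^2$, give $Z$ the covariance vector $\lambda e_1$ and variance 1. This is valid because $\lambda^2(\hat C^{-1})_{11}\le\lambda\le1$. If $1\in S$, then $R^2_{Z,S}=\lambda^2(\hat C_S^{-1})_{11}=\lambda^2/\Phi(S)$. Otherwise $R^2_{Z,S}=0$.

For either objective, a $\rho$-approximate solution in the Yes case has $\Phi(S)\le10\rho n\lambda<\eta^2$. Computing $\Phi(S)$ therefore distinguishes the cases. ∎

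**Proof of Theorem 6.1.** Take a Subset Sum instance with $N$ positive integers, each at most the target $T$. We first split the numbers into digits and guess the carries, a standard step (see [2]). Let $B$ be the least integer with $B^d>T$. Let $a_i\in\{0,\dots,B-1\}^d$ be the vector of base-$B$ digits of the $i$th number.

A subset has sum $T$ exactly when its digit vectors sum to an integer vector $t\in[0,NB)^d$ with $\sum_jt_jB^{j-1}=T$. Each $t_j$ is determined modulo $B$ by the earlier entries, so there are at most $N^d$ such vectors. We treat each $t$ separately.

Let $\rho$ be the approximation factor. Each system below has $n=O(dN)$ variables, where $n$ depends only on $d$ and $N$. Set
$$k=n-N,\quad G=4\rho n,\quad Q=4NBG,\quad \eta=\frac1{20NQ},\quad \hat a_i=\frac{a_i}Q,\quad \hat t=\frac tQ .$$
As in [6], a pair of variables $p_i,q_i$ with sum 1 encodes whether the $i$th number is chosen. A block $y^i$ of $d$ variables holds the partial sum, shifted by the all-ones vector $\mathbf 1$ to keep it away from zero.

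*System A.* The variables are $y^0$, followed by $p_i,\bar y^i,q_i,y^i$ for $i=1,\dots,N$, in this order. Each $\bar y^i$ is a block of $d$ variables. The equations are
$$y^0=\mathbf 1,\qquad \bar y^i=y^{i-1}+p_i\hat a_i,\qquad p_i+q_i=1,\qquad y^i=\bar y^i,\qquad y^N=\mathbf 1+\hat t .$$
The variables of each scalar equation are at most $d+1$ positions apart.

*System B.* The variables are $v_0,y^0$, followed by $p_i,q_i,\bar y^i,v_i,y^i$ for $i=1,\dots,N$. The scalar $v_0$ is the variable $x_1$ that is fixed to 1. The equations are
$$y^0=v_0\mathbf 1,\qquad p_i+q_i=v_{i-1},\qquad \bar y^i=y^{i-1}+p_i\hat a_i,$$
$$v_i=p_i+q_i,\qquad y^i=\bar y^i,\qquad y^N=v_N(\mathbf 1+\hat t).$$
They are homogeneous, and the variables of each are at most $d+2$ positions apart.

*System C.* Keep the equations $y^0=\mathbf 1$, $p_i+q_i=1$ and $y^N=\mathbf 1+\hat t$. For stage $i$, let $\ell$ index a largest entry of $a_i$, and let $r_j=a_{ij}/a_{i\ell}\in[0,1]$. For $j\ne\ell$, introduce variables $u^i_j$, and impose
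$$u^i_j=y^{i-1}_j-r_j(y^{i-1}_\ell-1),\qquad y^i_\ell=y^{i-1}_\ell+\hat a_{i\ell}\,p_i,\qquad y^i_j=u^i_j+r_j(y^i_\ell-1).$$
Read in this order, each of these equations overwrites one of $d$ registers. For each, form a bag consisting of the $d$ current register variables and the new one, and arrange these bags in a path. Attach $\{y^{i-1}_\ell,y^i_\ell,p_i\}$ to the bag that introduces $y^i_\ell$, and attach $\{p_i,q_i\}$ to the new bag. For $d\ge2$, this is a tree decomposition of width $d$.

*System D.* Multiply every constant term of System C by a new variable $x_1$. The system becomes homogeneous, and the treewidth grows by at most 1.

*Completeness.* Suppose that $\sum_i\xi_ia_i=t$ for some $\xi\in\{0,1\}^N$. Set $p_i=\xi_i$ and $q_i=1-\xi_i$, and solve for the other variables. This gives an exact solution with $N$ zero entries and $\|x\|_\infty\le2$, so we are in the Yes case.

*Soundness.* Suppose that a candidate with $\|x\|_\infty\le G$ satisfies every equation within $\eta$. In System B, this implies $|v_i-1|\le2i\eta$. In all four systems, we then have
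$$|p_i+q_i-1|\le2N\eta,\qquad\|y^i-y^{i-1}-p_i\hat a_i\|_\infty\le3\eta,$$
$$\|y^0-\mathbf 1\|_\infty\le\eta,\qquad\|y^N-\mathbf 1-\hat t\|_\infty\le(4N+1)\eta .$$
Since $\sum_i|p_i|\,\|\hat a_i\|_\infty\le NGB/Q=1/4$, every entry of every $y^i$ is within $1/4+(3N+1)\eta<1/3$ of 1. It follows that none of the variables $y^i_j,\bar y^i_j,u^i_j,v_i$ is zero.

Also, $p_i$ and $q_i$ cannot both be zero. A candidate has at least $N$ zero entries, so exactly one variable in each pair is zero. Let $\xi_i=1$ if $q_i=0$, and $\xi_i=0$ otherwise. Then $|p_i-\xi_i|\le2N\eta$. Summing the estimates, and using $\sum_i\|\hat a_i\|_\infty\le1$, we get
$$\Big\|\sum_i\xi_i\hat a_i-\hat t\Big\|_\infty\le(3N+1)\eta+(4N+1)\eta+2N\eta<\frac1Q .$$
By integrality, $\sum_i\xi_ia_i=t$. So if no subset sums to $t$, we are in the No case.

*Running time.* Lemma 6.3 gives instances with $\kappa\le(\rho n)^{O(1)}B^2$, and $B\le2T^{1/d}$. We may assume $\delta<1/2$. For $\rho=n^c$, an algorithm with running time $\kappa^{d/2-\delta}\mathrm{poly}(L)$ would solve Subset Sum in time $T^{1-2\delta/d}\mathrm{poly}(N,\log T)$. Under SETH, this contradicts Theorem 6.2. For $\rho=2^{n^c}$, the instances still have polynomial length, which proves NP-hardness. ∎

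In the instances from System B, the variable $Z$ is correlated only with the first observation variable. For $d=1$, the covariance graph thus has bandwidth 3 even when $Z$ is included as a node. Unless P = NP, the exact tree algorithm of [9] therefore has no polynomial-time extension to such graphs, even an approximate one, without a restriction such as a bound on $\kappa$.

## 7. CONCLUSIONS AND OPEN PROBLEMS

Assuming SETH, we have determined the exponent of the condition number for both objectives at every bandwidth $\beta\ge2$. Assuming only P ≠ NP, the objective $R^2_{Z,S}$ has an FPTAS for unrestricted $\kappa$ exactly when $\beta\le2$.

For treewidth, the bounds in our table differ by $1/2$. The near-neighbor search of Section 4 combines two sides of a separator, whereas a node of an elimination tree may combine many overlapping tables. We do not know whether the enumeration of its coefficient can be avoided.

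Our lower bounds concern only $\kappa$. It would be useful to know how far the factor $(k/\epsilon)^{O(\beta)}$ can be reduced while keeping the optimal exponent. The corresponding exponents when $C^{-1}$ is banded, as for the higher-order Markov processes suggested in [9], also remain to be determined.
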